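\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sort}{\mathit{sort}}

\begin{document}

\title{Sorting with Period Three: $O(\log^2 N)$ Time without Expanders\\
and Optimal Time in Four Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sorting on comparator networks that repeat a short list of stages. The
periodification scheme of Kuty{\l}owski, Lory{\'s}, Oesterdiekhoff and Wanka
gives any sorting network a constant period at the price of a factor $O(\log N)$
in time, so it relies on the AKS network to reach time $O(\log^2 N)$. We prove
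two results. First, odd-even transposition with one explicit extra stage,
repeated with period $3$, sorts any $N$ keys in time $O(\log^2 N)$. The
construction uses no expanders; their role is taken over by the Harris--Kleitman
inequality. Second, the logarithmic price disappears if the repeated stages may
be changed three times during the computation. Every sorting network of depth
$d$ can be turned into a concatenation of four $3$-periodic networks of total
depth $21d+6\log N+O(\log^2 d)$. One of the four is the periodic merging network
of Piotr\'ow. Hence there are sorting networks of optimal depth $O(\log N)$ that
have only eight distinct stages, although they are not constant-periodic as a
whole.
\end{abstract}

\section{Introduction}\label{intro}

A sorting network fixes all its comparisons before it sees the input, which makes
it suitable for hardware and for data-oblivious computation. Batcher \cite{b}
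gave simple networks of depth about $\frac12\log^2 N$. Ajtai, Koml\'os and
Szemer\'edi \cite{aks} reached the optimal depth $O(\log N)$ with the help of
expanders, and Plaxton \cite{pl} reached $2^{O(\sqrt{\log\log N})}\log N$ without
them. The classical theory is presented by Knuth \cite{k}. All logarithms in this
paper are binary.

The keys are kept in $N$ registers. A {\em comparator} $[a:a']$ leaves the
smaller of two keys in register $a$ and the larger one in register $a'$. It is
{\em standard} if $a<a'$. A {\em stage} is a set of comparators with disjoint
registers, a {\em network} is a sequence of stages, and the length of the
sequence is its {\em depth} or {\em running time}. We use standard comparators
only. Every sorting network can be made standard without changing its depth
\cite[Exercise 5.3.4-16]{k}.

A network is {\em $p$-periodic} if it repeats the same $p$ stages. Each register
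is then wired to at most $p$ others, so for constant $p$ the whole computation
runs on $O(N)$ physical comparators with trivial control. The central question of
the area is how much time this economy costs. Period $2$ forces linear time,
because the wiring is then a union of paths and cycles.

Dowd et al.\ \cite{dpsr} and Canfield and Williamson \cite{cw} sort in time
$\log^2 N$ with period $\log N$. Kik et al.\ \cite{kks} obtained time
$O(N^\varepsilon)$ with a constant period. Kuty{\l}owski et al.\ \cite{klow}
convert a sorting network of depth $d$ into a $5$-periodic one with running time
$O(d\log N)$; see Oesterdiekhoff \cite{o} for a survey and for work on smaller
periods. This gives $O(\log^3 N)$ from Batcher's networks,
$2^{O(\sqrt{\log\log N})}\log^2 N$ from Plaxton's, and $O(\log^2 N)$ from AKS.
For merging, a constant period costs only a constant factor, as shown by
Kuty{\l}owski, Lory{\'s} and Oesterdiekhoff \cite{klo} and, with better
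constants, by Piotr\'ow \cite{p3,p4}. Piotr\'ow \cite{p4} also found in
experiments that his merging networks sort random permutations in time close to
$\log^2 N$. This suggests that an elementary constant-periodic network might be
as fast as Batcher's, up to a constant factor.

In this paper we construct such a network and prove the bound $O(\log^2 N)$ for
every input (Theorem \ref{thm-one}). It has the smallest possible period, $3$.
We then show that every sorting network can be replaced, with only a
constant-factor loss of time, by four $3$-periodic networks run one after another
(Theorem \ref{thm-four}). The third of them is Piotr\'ow's merger and the fourth
is our new sorter. Starting from AKS, we get a sorting network of depth
$O(\log N)$ with eight distinct stages.

The latter network keeps the advantages of constant-periodic ones. Every register
has a bounded number of links, the control changes only three times, and a sorted
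sequence is never disturbed, so the computation can be stopped early. As far as
we know, the best published depth of a sorting network with a bounded number of
comparators per register was $O(\log^2 N)$. Leighton \cite{l} sorts in time
$O(\log N)$ on a graph of bounded degree, but he also moves keys unconditionally,
which a comparator cannot do. The same operation is allowed in \cite{brs}.

The results have three limits. We do not obtain time $O(\log N)$ with a single
constant period. We do not determine the worst-case sorting time of Piotr\'ow's
own networks, which was asked for in \cite{p4}. Finally, although the network of
Theorem \ref{thm-one} is simple, our analysis gives a large leading constant,
about $1.5\cdot 10^4$.

Section \ref{sec2} describes both constructions and states the theorems. They
are proved in Sections \ref{sec3} and \ref{sec4}.

\section{Periodic sorting networks}\label{sec2}

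We first recall the merging networks that we use. A sequence is {\em 2-sorted} if
its odd-indexed terms are sorted and so are its even-indexed terms.

\begin{proposition}[\cite{p3} for $p=3$, \cite{p4} for $p\ge4$]\label{merger}
Let $k\ge p\ge3$ and $q=\lceil\frac{k-2}{p-2}\rceil$. There is a network $M^p_k$
of $p$ standard stages on $(2^k-2)q$ registers such that $2q-1$ passes of $M^p_k$
sort every 2-sorted input.
\end{proposition}

We define our stages on the infinite set of registers $\Z$. The {\em restriction}
of a network to $N$ registers keeps the registers $0,\ldots,N-1$ and the
comparators between them. Networks are written as words whose letters are stages.
The two stages of odd-even transposition are
\[ H_1=\{[2a-1:2a]: a\in\Z\},\qquad H_2=\{[2a:2a+1]: a\in\Z\}. \]
A {\em round} is a word $H_1H_2V$, where $V$ is one more stage. To describe $V$
we arrange the registers in a matrix.

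\begin{definition}\label{layout}
In the {\em layout with $w$ stations}, row $i\in\Z$ consists of the registers
$2wi,\ldots,2w(i+1)-1$. For $0\le j<w$ let
\[ R_j(i)=2wi+2j+1,\qquad L_j(i)=2w(i+1)-2j-2. \]
{\em Station} $j$ is the pair of mirror-image columns $R_j$ and $L_j$.
\end{definition}

\begin{definition}\label{defV}
Let $k\ge1$, $m=3k$, $w=6m$ and $f=w-m$. The stage $V_k$ uses the layout with $w$
stations. Stations $0,\ldots,f-1$ have no comparators. Stations $f,\ldots,w-1$
have, in this order, the types
\[ B_{k-1},\ldots,B_0,\quad J_{k-1,3},J_{k-1,2},\ldots,J_{0,3},J_{0,2}. \]
A {\em butterfly} station $j$ of type $B_s$ has the comparators
\[ [R_j(i):R_j(i+2^s)] \text{ and } [L_j(i):L_j(i+2^s)],\qquad
   \text{where $\lfloor i/2^s\rfloor$ is even.} \]
A {\em jump} station $j$ of type $J_{s,\delta}$ has the comparators
\[ [R_j(2^sb+u):L_j(2^s(b+\delta+1)-1-u)],\qquad
   \text{where $b\in\Z$ and $0\le u<2^s$.} \]
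\end{definition}

Call the rows $2^sb,\ldots,2^s(b+1)-1$ the {\em $s$-block} $b$. A jump station
thus matches $s$-block $b$ of one column with the reversed $s$-block $b+\delta$
of the other. Different stations use different registers, so $V_k$ is a stage,
and all its comparators are standard.

\begin{theorem}\label{thm-one}
There is an integer $C$ such that for all $k\ge1$ and $N\le2^k$ the $3$-periodic
network $S_k=(H_1H_2V_k)^{Ck^2}$, restricted to $N$ registers, is a sorting
network.
\end{theorem}

The second construction spreads the stages of a given sorter over the stations.
It does so twice, with coprime numbers of stations.

\begin{definition}\label{defF}
Let $A=A_0\ldots A_{d-1}$ be a standard sorting network with $N\ge128$ registers,
which we number $-40,\ldots,N-41$. For $w\in\{d,d+1\}$ let, in the layout with
$w$ stations,
\[ U_w=\{[R_j(i):R_j(i')],\ [L_j(i):L_j(i')]: 0\le j<d,\ [i:i']\in A_j\}. \]
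Let $k=\lceil\log N\rceil$ and $l=\lceil\log(10d^2)\rceil$, and number the
registers of $M^3_k$ from $0$. Then $F(A)$ is the restriction to $N$ registers of
\[ (H_1H_2U_d)^{5d}\ (H_1H_2U_{d+1})^{2d+2}\ (M^3_k)^{2k-5}\ S_l . \]
\end{definition}

\begin{theorem}\label{thm-four}
For every standard sorting network $A$ of depth $d$ with $N\ge128$ registers,
$F(A)$ is a sorting network of depth at most $21d+6\log N+O(\log^2 d)$. It is a
concatenation of four $3$-periodic networks and has at most eight distinct
stages.
\end{theorem}

Taking the AKS network as $A$, and odd-even transposition for $N<128$, we get the
following.

\begin{corollary}
For every $N\ge2$ there is a standard sorting network of depth $O(\log N)$ with
at most eight distinct stages, and so with at most $4N$ distinct comparators.
\qed
\end{corollary}

Several ingredients are known. Moving columns through the stages of a network by
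odd-even transposition, and tracing the columns that run left and right, is the
idea of \cite{klow}. Long comparators of decreasing length between mirror-image
columns are taken from \cite{p3,p4}, and reversed matchings from \cite{dpsr}.
Butterflies were used as approximate sorters of random inputs in \cite{lp}.
Sorting with coprime increments comes from Shellsort \cite{pr}, and pipelining
columns through AKS from \cite{l}.

\section{Proof of Theorem \ref{thm-one}}\label{sec3}

By the Zero-One Principle \cite{k} it is enough to consider 0-1 inputs. A
{\em configuration} is a 0-1 sequence indexed by $\Z$ that is $0$ at all
sufficiently small indices and $1$ at all sufficiently large ones. Its
{\em dirty part} is the interval from its first one to its last zero. Standard
comparators change nothing outside the dirty part. If we extend an input of
length $N$ by zeros on the left and ones on the right, the comparators deleted by
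the restriction never exchange. We may therefore work on $\Z$, and Theorem
\ref{thm-one} is a special case of the next statement.

\begin{theorem}\label{thm-window}
For a suitable absolute constant $C$, the network $S_k$ sorts every configuration
whose dirty part has length at most $2^k$.
\end{theorem}

Configurations are compared coordinatewise, and comparators are monotone in this
order. Let $\tau(x)$ be the index of the first one in $x$ after its dirty part
has been sorted. We write $z_+=\max(z,0)$. The next fact follows by counting.

\begin{fact}\label{f-tau}
A configuration $x$ has at least $\tau(x)-i$ zeros at indices $\ge i$ and at
least $i-\tau(x)$ ones at indices $<i$. If $y\le x$, then $\tau(y)-\tau(x)$ is
the number of indices at which they differ. \qed
\end{fact}

In this section $k,m,w,f$ are as in Definition \ref{defV}, and the input has a
dirty part of length at most $2^k$. The {\em length} of an exchange is the
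difference between the row numbers of its two registers. The proof has the
following plan.
\begin{enumerate}
\item In Subsection \ref{ss1} we view the computation as a stream of batches that
travel through the stations.
\item In Subsection \ref{ss2} we show that the exchanges made in a batch have
total length at least proportional to the number of its inversions.
\item In Subsection \ref{ss3} we show that $w$ consecutive batches reveal the
disorder of the whole matrix. Hence $O(k)$ rounds remove a constant fraction of
it, up to an additive term.
\end{enumerate}

\subsection{Reduction to Analysis of Batches}\label{ss1}

Imagine that every bit is held by a {\em carrier}. At the start of a round the
{\em right} carriers occupy the odd registers and the {\em left} carriers the
even ones. At each comparator of $H_1$ and of $H_2$ a right and a left carrier
{\em meet}: they swap registers, and the right one leaves with the larger bit.
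During the third stage the carriers stay in place and only bits are exchanged.
We use the following observation throughout.

\begin{fact}\label{f-gain}
A meeting never decreases the bit of the right carrier and never increases the
bit of the left carrier. \qed
\end{fact}

A carrier {\em arrives at} the register, and the station, that it occupies during
the third stage of a round. In one round a carrier advances from station $j$ to
station $j+1$ in the same row. From station $w-1$ it crosses a row boundary,
during $H_1$, and arrives at station $0$. A right carrier then enters the next
row and a left carrier the previous one. The positions in Definition \ref{layout}
give the following.

\begin{fact}\label{f-who}
The right carrier arriving at $R_j(i)$ meets in that round the left carriers
arriving at $L_{w-1-j}(i)$ and, if $j\ge1$, at $L_{w-j}(i)$. If $j=0$, its other
meeting is at the row boundary, with the carrier leaving $L_{w-1}(i)$. \qed
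\end{fact}

\begin{definition}
{\em Batch} $t\ge1$ consists of the carriers that arrive at station $j$ in round
$t+j$, for $j=0,\ldots,w-1$. It is {\em inspected} just before the third stage of
round $t+f$. Let $x_t(i)$ and $y_t(i)$ be the bits held at that moment by its
right and left carrier in row $i$. Let $D_t$ be the total length of the exchanges
that $V_k$ makes in the batch at stations $f,\ldots,w-1$, and let
\[ I_t=|\{(i,i'): i'\ge i+2,\ x_t(i)=1,\ y_t(i')=0\}|. \]
\end{definition}

\begin{lemma}\label{l-meet}
If $|t-t'|\le w-2m$, then $y_{t'}\le x_t$.
\end{lemma}
\begin{proof}
Choose $r$ so that $j=r-t$ and $j'=r-t'$ satisfy $j+j'\in\{w-1,w\}$. Then
$j,j'\le(w+|t-t'|)/2\le f$, and hence $j,j'\ge m-1\ge1$. By Fact \ref{f-who}, in
every row the right carrier of batch $t$ meets the left carrier of batch $t'$ in
round $r$. After that the former holds a bit at least as large as the latter.
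Until they are inspected both take part only in meetings, so Fact \ref{f-gain}
applies.
\end{proof}

\subsection{Analysis of a Single Batch}\label{ss2}

We identify the offsets $0,\ldots,2^s-1$ in an $s$-block with the cube
$\{0,1\}^s$ by binary expansion. A subset of the cube is an {\em up-set} if it is
closed under changing a coordinate from $0$ to $1$.

\begin{proposition}[Harris \cite{h}, Kleitman \cite{kl}]\label{harris}
Any two up-sets $X,Y\subseteq\{0,1\}^s$ satisfy $|X\cap Y|\ge|X||Y|/2^s$.
\end{proposition}

\begin{fact}\label{f-up}
After the comparators of $B_{s-1},\ldots,B_0$ alone are applied to a column, the
ones in each $s$-block form an up-set, and their number is unchanged.
\end{fact}
\begin{proof}
Each $B_e$ with $e<s$ acts inside $s$-blocks and makes their contents monotone in
coordinate $e$. It preserves monotonicity in any other coordinate, because $\min$
and $\max$ are monotone.
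\end{proof}

So after a butterfly a reversed matching finds at least as many inverted pairs as
a random matching would on average. The next lemma shows that neither the
meetings nor the competition between different scales can spoil this.

\begin{lemma}\label{l-batch}
For every batch, $I_t\le5D_t$.
\end{lemma}
\begin{proof}
For fixed $s$ let $p_b$ be the number of ones of $x_t$ and $q_b$ the number of
zeros of $y_t$ in $s$-block $b$. Put $K_{s,\delta}=\sum_bp_bq_{b+\delta}$. Take a
pair $(i,i')$ counted by $I_t$ and the largest $s$ for which
$\lfloor i'/2^s\rfloor-\lfloor i/2^s\rfloor\ge2$. By maximality this difference
is $2$ or $3$. Both rows intersect the dirty part, so $2^s<i'-i<2^k$. Hence
\begin{equation}\label{e-cover}
I_t\le\sum_{s=0}^{k-1}(K_{s,2}+K_{s,3}).
\end{equation}

Fix $s$ and $\delta$. Let $n^B_s$ be the number of exchanges in the batch at the
stations $B_e$ with $e\ge s$. Let $n_{s,\delta}$ be their number at
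$J_{s,\delta}$, and $n'_{s,\delta}$ their number at all earlier jump stations. We
claim that
\begin{equation}\label{e-charge}
K_{s,\delta}\le2^s\,(n^B_s+2n'_{s,\delta}+n_{s,\delta}).
\end{equation}

Define $p'_b$ and $q'_b$ like $p_b$ and $q_b$, but for the contents of the batch
just after station $B_s$. By Fact \ref{f-gain}, right carriers lose ones and left
carriers lose zeros only through exchanges of $V_k$. Therefore
$\sum_b(p_b-p'_b)_++\sum_b(q_b-q'_b)_+\le n^B_s$. As all the counts are at most
$2^s$, we get
\[ K_{s,\delta}\le 2^sn^B_s+\sum_bp'_bq'_{b+\delta}. \]

Take the two columns of the batch just after $B_s$ and apply to them
$B_{s-1},\ldots,B_0$ with no meetings. Call the results $\tilde x$ and
$\tilde y$. By Fact \ref{f-gain} and monotonicity, after station $B_0$ the true
right column is at least $\tilde x$ and the true left column is at most
$\tilde y$. By Fact \ref{f-up} the sets
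\[ X_b=\{u:\tilde x(2^sb+u)=1\},\qquad
   Y_b=\{u:\tilde y(2^s(b+\delta+1)-1-u)=0\} \]
are up-sets of sizes $p'_b$ and $q'_{b+\delta}$. For $Y_b$ we use that
$u\mapsto2^s-1-u$ complements all coordinates. By Proposition \ref{harris}, at
least $2^{-s}\sum_bp'_bq'_{b+\delta}$ comparators of $J_{s,\delta}$ will join a
right carrier that holds $1$ after $B_0$ to a left carrier that holds $0$ after
$B_0$. Meetings do not change such bits. So each of these comparators exchanges,
unless one of its carriers took part in an exchange at an earlier jump station.
An earlier exchange affects at most two of them. This proves (\ref{e-charge}).

Now sum (\ref{e-charge}) over $s$ and $\delta$. An exchange at $B_e$ has length
$2^e$ and contributes $2\sum_{s\le e}2^s<4\cdot2^e$. An exchange at $J_{e,2}$ has
length greater than $2^e$ and contributes $2^e+4\sum_{s<e}2^s<5\cdot2^e$. An
exchange at $J_{e,3}$ has length greater than $2\cdot2^e$ and contributes less
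than $7\cdot2^e$. Each contribution is at most five times the length, and the
lemma follows from (\ref{e-cover}).
\end{proof}

\subsection{Analysis of the Whole Matrix}\label{ss3}

\begin{definition}
For a column $x$ and an integer $\theta$ let
\[ P_\theta(x)=\sum_{i:\,x(i)=1}(\theta-i)_+,\qquad
   Q_\theta(x)=\sum_{i:\,x(i)=0}(i-\theta)_+ . \]
For the contents $c$ of all registers, $P_\theta(c)$ and $Q_\theta(c)$ are the
sums over the $2w$ columns. The {\em potential} of $c$ is
$\Psi(c)=\min_\theta(P_\theta(c)+Q_\theta(c))$.
\end{definition}

\begin{fact}\label{f-pot}
An exchange decreases $\Psi$ by exactly its length.
\end{fact}
\begin{proof}
Since $(\theta-i)_+-(i-\theta)_+=\theta-i$, exchanging a one in row $i$ with a
zero in row $i'$ decreases $P_\theta+Q_\theta$ by $i'-i$ for every $\theta$.
\end{proof}

\begin{fact}\label{f-inv}
Each of $P_{\tau(y_t)-2}(x_t)$, $Q_{\tau(x_t)+1}(y_t)$ and
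$\frac12(\tau(y_t)-\tau(x_t)-2)_+^2$ is at most $I_t$.
\end{fact}
\begin{proof}
By Fact \ref{f-tau}, a one of $x_t$ in row $i$ belongs to at least
$\tau(y_t)-i-2$ pairs counted by $I_t$, and a zero of $y_t$ in row $i'$ belongs
to at least $i'-1-\tau(x_t)$. This gives the first two bounds. The third follows
from the first, because
\[ P_\theta(x)=\sum_{i\le\theta}|\{i'<i:x(i')=1\}|
   \ge\sum_{i\le\theta}(i-\tau(x))_+\ge\tfrac12(\theta-\tau(x))_+^2. \qedhere \]
\end{proof}

An {\em epoch} starts just before the third stage of a round $r_0\ge w$ and lasts
$w+m$ rounds. Fix an epoch. Let $c$ be the contents of the registers at its start
and $D$ the total length of its exchanges. Let $\mathcal T$ be the set of the $w$
consecutive batches inspected in rounds $r_0,\ldots,r_0+w-1$. They all pass
stations $f,\ldots,w-1$ within the epoch, so Lemma \ref{l-batch} gives
\begin{equation}\label{e-sum}
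\sum_{t\in\mathcal T}I_t\le5D.
\end{equation}

\begin{lemma}\label{l-token}
For every integer $\theta$,
\[ P_{\theta-1}(c)\le4\sum_{t\in\mathcal T}P_\theta(x_t)+2D,\qquad
   Q_{\theta+1}(c)\le4\sum_{t\in\mathcal T}Q_\theta(y_t)+2D. \]
\end{lemma}
\begin{proof}
Reflecting the registers by $a\mapsto-1-a$ and complementing all bits preserves
$H_1$, $H_2$ and $V_k$, and swaps $R_j(i)$ with $L_j(-1-i)$. It therefore
suffices to prove the first inequality.

At the start of the epoch give a token to every right carrier that holds a one.
Stage $H_2$ has just been executed, so each one in an even register is followed
by a one with a token in the same row. Hence, with $i_0$ denoting the initial row
of a token,
\begin{equation}\label{e-start}
P_{\theta-1}(c)\le2\sum_{\text{tokens}}(\theta-1-i_0)_+ .
\end{equation}
Tokens stay with their carriers, except for the following rules.
\begin{enumerate}[(a)]
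\item In an exchange of $V_k$ a token follows the one.
\item A left carrier passes its token to the right carrier it meets if that
carrier held a zero, or if they meet at a row boundary.
\item The tokens of a right carrier are collected when it is inspected.
\end{enumerate}
A carrier with a token always holds a one.

A token that starts at a station $j\le f$ stays with its carrier and is collected
in round $r_0+f-j$. Now consider a token that starts at a station $j>f$. It stays
in its batch until rule (b) is applied to it or until a right carrier takes it
across a row boundary. One of these happens by round $r_0+m-1$. In both cases, by
Fact \ref{f-who}, it is then with a right carrier arriving at a station
$j'<m\le f$. It stays with that carrier and is collected by round
$r_0+m-1+f=r_0+w-1$. So every token is collected from a one of some $x_t$ with
$t\in\mathcal T$.

A carrier that holds a one can receive a token only at a row boundary. It is then
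a right carrier, and it is inspected before it reaches any comparator of $V_k$ or
another boundary. Thus an exchange of $V_k$ moves at most one token, and at most
two tokens are collected from each one of $x_t$.

The row of a token grows by the total length $\ell$ of the exchanges of $V_k$
that move it, and by at most $1$ more at a boundary. If it is collected in row
$i_1$, then $(\theta-1-i_0)_+\le(\theta-i_1)_++\ell$. So the sum in
(\ref{e-start}) is at most $2\sum_{t\in\mathcal T}P_\theta(x_t)+D$.
\end{proof}

\begin{lemma}\label{l-epoch}
We have $\Psi(c)\le150D+128w$. Moreover, the dirty part of $c$ intersects at most
$46D+8$ rows.
\end{lemma}
\begin{proof}
Let $\alpha=\max_{t\in\mathcal T}\tau(x_t)$,
$\beta=\min_{t\in\mathcal T}\tau(y_t)$ and $g=(\alpha-\beta-2)_+$. By Fact
\ref{f-inv}, $P_{\beta-2}(x_t)\le I_t$ and $Q_{\alpha+1}(y_t)\le I_t$ for all
$t\in\mathcal T$. Lemma \ref{l-token} and (\ref{e-sum}) give
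\begin{equation}\label{e-PQ}
P_{\beta-3}(c)\le22D,\qquad Q_{\alpha+2}(c)\le22D.
\end{equation}
Each of the $2m$ middle elements $t$ of $\mathcal T$ is within $4m=w-2m$ of all
the others. For such $t$, Lemma \ref{l-meet} gives $\tau(y_t)\ge\alpha$ and
$\tau(x_t)\le\beta$, so $g^2\le2I_t$ by Fact \ref{f-inv}. Summing over these $t$
yields $2mg^2\le10D$, that is,
\begin{equation}\label{e-g}
wg^2\le30D.
\end{equation}

For integers $z$ and $h\ge0$ we have $(z+h)_+\le2z_++(h-|z|)_+$ and
$\sum_z(h-|z|)_+=h^2$. A row has $2w$ registers, so
\[ P_{\theta+h}(c)\le2P_\theta(c)+2wh^2,\qquad
   Q_{\theta-h}(c)\le2Q_\theta(c)+2wh^2. \]
Take $h=\lceil(g+7)/2\rceil$. Then $\beta-3+h\ge\alpha+2-h$ and
$4h^2\le(g+8)^2\le2g^2+128$. By (\ref{e-PQ}) and (\ref{e-g}),
\[ \Psi(c)\le P_{\beta-3+h}(c)+Q_{\alpha+2-h}(c)\le88D+4wh^2\le148D+128w. \]

By (\ref{e-PQ}), all ones lie in rows $\ge\beta-3-22D$ and all zeros in rows
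$\le\alpha+2+22D$. So the dirty part intersects at most $44D+g+8$ rows. Finally,
$g\le g^2\le2D$ by (\ref{e-g}), since $w\ge18$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-window}}

The last few rows are sorted by odd-even transposition. Additional standard
comparators do not slow it down, as observed by de Bruijn \cite{db}.

\begin{fact}\label{f-oets}
A configuration with a dirty part of length $\ell$ is sorted within $\ell$
rounds.
\end{fact}
\begin{proof}
Let $a_1>a_2>\ldots$ be the positions of the ones inside the initial dirty part,
and let $a_0$ be the first position after it. A stage $H_1$ or $H_2$ replaces
each $a_i$, $i\ge1$, by $\min(\varphi(a_i),a_{i-1}-1)$, where $\varphi(a)$ is the
larger register of the comparator containing $a$. This map is monotone in the
vector $(a_i)$. A standard comparator decreases no $a_i$. So the vector is always
at least the one produced by $H_1$ and $H_2$ alone, and these stages sort $\ell$
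keys in $\ell$ steps \cite{k}.
\end{proof}

Initially $\Psi\le4^k$: if row $\theta$ intersects the dirty part, then at most
$2^k$ registers contribute to $P_\theta+Q_\theta$, each at most $2^k$. From round
$w$ on, divide the computation into consecutive epochs. By Fact \ref{f-pot} and
Lemma \ref{l-epoch}, the potentials $\Psi$ and $\Psi'$ before and after an epoch
satisfy
\[ \Psi'-128w=\Psi-D-128w\le\left(1-\tfrac1{150}\right)(\Psi-128w). \]
As $150\ln4<208$, after $208k$ epochs we have $\Psi\le128w+1\le129w$. The
potential is nonnegative, so one of the next $w$ epochs has $D\le129$. By Lemma
\ref{l-epoch} the dirty part then has length $O(w)$, and Fact \ref{f-oets}
finishes the sorting. The total number of rounds is at most
\[ (208k+w)(w+m)+O(w)=4746k^2+O(k). \]
This proves Theorems \ref{thm-window} and \ref{thm-one}. \qed

\section{Proof of Theorem \ref{thm-four}}\label{sec4}

We again run the unrestricted network on a 0-1 input extended by zeros and ones.
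We show that the first two phases make it almost 2-sorted. They take $T=7d+2$
rounds. Every output of $A$ depends on all inputs, so $d\ge\log N\ge7$ and
$T\le8d$.

Carriers move as in Subsection \ref{ss1}. Give label $u$ to the right carrier
that starts in register $2u+1$, and label $v$ to the left carrier that starts in
register $2v$. Let $\rho_u$ and $\lambda_v$ be their current bits. In the $h$-th
of the stages $H_1,H_2,H_1,\ldots$, right carrier $u$ meets left carrier $u+h$.
The stage $U_w$ acts on $\rho$ and on $\lambda$ separately, by standard
comparators between labels that are congruent modulo $w$.

For a configuration $x$ let $\sort_w(x)$ be obtained by sorting each residue
class modulo $w$. This map is monotone and commutes with shifts of the index.
Call $x$ {\em confined} if it is $0$ below $-3T$ and $1$ from $N+3T$ on.
Registers outside $0,\ldots,N-1$ never change. So during the first $T$ rounds
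both $\rho$ and $\lambda$ are $0$ below $-T$ and $1$ from $N+T$ on. In an
{\em undisturbed run} of a sequence placed on the right, or on the left,
carriers, the carriers move as usual but keep their bits at all meetings.

\begin{fact}\label{f-run}
An undisturbed run over $2w$ consecutive rounds of the phase that uses $U_w$
turns a confined $x$ into $\sort_w(x)$.
\end{fact}
\begin{proof}
Bits stay in their residue classes, and the sequence stays confined. Each class
occupies one column. Within $2w$ rounds it visits stations $0,\ldots,w-1$ in this
order with fixed rows, and $A$ then sorts its rows $-40,\ldots,N-41$. In round
$r\le T$ a carrier with label $u$ arrives in row $\lfloor(u\pm r)/w\rfloor$. For
$-3T\le u\le N+3T$ this row lies between $-32$ and $N/7+32\le N-41$. Hence the
whole class is sorted.
\end{proof}

The true run is disturbed by meetings. The next lemma shows that it nevertheless
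separates the two sequences, after which they can hardly affect each other.

\begin{lemma}\label{l-sep}
There is $\theta\in[-T,N+T]$ such that from the end of round $3d$ to the end of
round $T$ we have $\rho_u=1$ for all $u\ge\theta$ and $\lambda_v=0$ for all
$v<\theta$.
\end{lemma}
\begin{proof}
In the first phase let $\hat\rho=\sort_d(\rho)$ and
$\hat\lambda=\sort_d(\lambda)$. The stage $U_d$ does not change them, while
meetings can only increase $\hat\rho$ and decrease $\hat\lambda$. After the
$h$-th stage of meetings, $\lambda_{u+h}\le\rho_u$ for all $u$. Hence
$\hat\lambda_{u+h}\le\hat\rho_u$ for all $u$, and this inequality persists.

Fix $\hat\rho$ and $\hat\lambda$ as they are after round $d$, when the inequality
holds for $h=1,\ldots,d$. Let $\theta$ be the index of the first one in
$\hat\lambda$. For $u\ge\theta$ choose $1\le h\le d$ with
$u+h\equiv\theta\pmod d$. Then
$\hat\rho_u\ge\hat\lambda_{u+h}\ge\hat\lambda_\theta=1$.

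Compare the next $2d$ rounds with undisturbed runs. By Facts \ref{f-gain} and
\ref{f-run}, after round $3d$ we have $\rho\ge\hat\rho$ and
$\lambda\le\hat\lambda$, which gives the claim at that moment. Later meetings and
standard comparators preserve a suffix of ones in $\rho$ and a prefix of zeros in
$\lambda$.
\end{proof}

\begin{lemma}\label{l-near}
After round $T$ the dirty parts of $\rho$ and $\lambda$ have length at most
$5d^2$.
\end{lemma}
\begin{proof}
After round $3d$ let $\rho^-=\rho$, and let $\rho^+$ be $\rho$ with all entries
$u\ge\theta-2T$ set to $1$. Both are confined. By Lemma \ref{l-sep} they differ
in at most $2T$ places, so $\tau(\rho^-)-\tau(\rho^+)\le2T$. Let both run
undisturbed until the end of round $T$. This does not change their values of
$\tau$.

Throughout this time $\rho^-\le\rho\le\rho^+$. Indeed, the stages $U_w$ are
monotone. A meeting can change $\rho_u$ only from $0$ to $1$, and only if
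$\lambda_{u+h}=1$ for some $h\le2T$. Then $u\ge\theta-2T$ by Lemma \ref{l-sep},
and $\rho^+$ is always $1$ there.

By Fact \ref{f-run}, each $x\in\{\rho^-,\rho^+\}$ satisfies $x_u\le x_{u+d}$ for
all $u$ after round $5d$. The second phase applies $\sort_{d+1}$ to it. This
preserves the inequality, since $\sort_{d+1}$ is monotone and commutes with
shifts, and it adds $x_u\le x_{u+d+1}$. Every integer $h\ge d^2$ is a sum of
terms equal to $d$ or $d+1$. So in the end $x_u\le x_{u+h}$ for all $h\ge d^2$.

Now let $\rho_u=1$ and $\rho_{u'}=0$ after round $T$. Then $\rho^+_u=1$, so
$\tau(\rho^+)\le u+d^2$. Also $\rho^-_{u'}=0$, so $\tau(\rho^-)\ge u'-d^2+1$.
Therefore $u'-u+1\le2d^2+2T\le5d^2$.

For $\lambda$ we argue in the same way, with $\lambda^+=\lambda$ and with
$\lambda^-$ obtained by setting all entries $v<\theta+2T$ to $0$.
\end{proof}

Let $c$ be the contents of the registers after round $T$. The odd registers hold
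$\rho$ and the even ones hold $\lambda$. Fill both dirty parts with zeros to get
$c^-$ and with ones to get $c^+$. Then $c^-\le c\le c^+$, both bounds are
2-sorted, and by Lemma \ref{l-near} they differ in at most $10d^2$ registers, all
among $0,\ldots,N-1$. The network $M^3_k$ has $(2^k-2)(k-2)\ge N$ registers, so
by Proposition \ref{merger} the third phase sorts both $c^-$ and $c^+$. By
monotonicity its output on $c$ has a dirty part of length at most $10d^2\le2^l$.
By Theorem \ref{thm-window} the fourth phase sorts it.

The depth of $F(A)$ is $3T+3(2k-5)+3Cl^2\le21d+6\log N+O(\log^2 d)$. Its stages
are the restrictions of $H_1$, $H_2$, $U_d$, $U_{d+1}$, $V_l$ and the three
stages of $M^3_k$. \qed

\section{Conclusions}

We have shown that one explicit stage added to odd-even transposition gives a
$3$-periodic sorter with worst-case time $O(\log^2 N)$. We have also shown that
four $3$-periodic phases match the depth of any sorting network up to a constant
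factor. They give depth $O(\log N)$ when applied to the AKS network and
$10.5\log^2 N+O(\log N)$ when applied to Batcher's.

The proof of Theorem \ref{thm-four} needs the long merging comparators to be
switched off in the first two phases, since they would move ones from right to
left carriers. Whether a single constant period allows time $O(\log N)$ is not
settled here. Neither is the worst-case sorting time of the networks $M^p_k$.
Their long comparators are plain shifts and they have no butterfly stations, so
Lemma \ref{l-batch} does not apply to them.

\end{document}
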